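\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cf}{\mathcal F}
\newcommand{\cs}{\mathcal S}
\newcommand{\cc}{\mathcal C}
\newcommand{\ch}{\mathcal H}
\newcommand{\al}{\alpha}
\newcommand{\ep}{\varepsilon}
\newcommand{\ka}{\kappa}
\newcommand{\om}{\omega}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Leb}{Leb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{proposition}[theorem]{Proposition}
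\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title[Regime Switching Games with Finite Memory]{$N$-Player Regime Switching Games with Finite Memory and Sharp Bounds on the Nash Gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study how much of the history of a Markov chain the players of a regime switching stochastic differential game must remember if they do not observe each other. We consider convex games with mean field interaction, nondegenerate state-independent volatility, coefficients that are smooth in the measure, and a Lipschitz mean field equilibrium feedback. For large $N$ we construct strategies with $M$ memory states whose Nash gap is at most $C/N+e^{-(1+o(1))\Psi(M)}$. Here $\Psi(M)=2\sqrt{\log M\log\log M}$ if the chain can switch arbitrarily often, and $\Psi(M)=(2/\ell)\log M$ if the largest possible number of switches is $\ell$. For every nonconstant chain and every horizon we then construct a one-parameter family of autonomous, analytic perturbations of a scalar linear-quadratic game. For almost every small value of the parameter a matching lower bound holds, even if each player recalls the whole path of its own state. In these games, when the chain can switch arbitrarily often, any algebraic rate in $N$ requires superpolynomially many memory states.
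\end{abstract}

\maketitle

\section{Introduction}

Mean field games (MFGs), introduced in \cite{HMC,LL}, replace a game among many players by a control problem for one of them. Much of their practical value lies in the strategies they produce. These are nearly optimal in the finite game, and a player can implement them without watching anybody else. When the coefficients are modulated by a finite-state Markov chain, called the \emph{regime}, this simplification has a price. The population distribution then depends on the entire past of the chain, so a player who does not observe the population has to remember that past. This paper determines how much of it must be remembered in the worst case.

For convex games without common noise, Carmona and Delarue \cite{CD} showed that MFG strategies form an approximate Nash equilibrium with an algebraic rate. For smooth models the rate $1/N$ goes back to \cite{KLY}. Wang and Chakraborty \cite{WC} treat regime switching and state the rate $N^{-1/\max(d,4)}$, with a logarithmic correction when $d=4$. Their strategies involve a function $u(t,x,i)$ of the current regime and the conditional law $\mu_t$ of the state. The latter drops out when the running cost is separated in the control and the measure, and their strategies then use no memory at all.

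The dependence of $\mu_t$ on the regime path is emphasized in \cite{JLSY} for a linear-quadratic model, where the path enters only through two conditional moments. For finite-state MFGs with common shocks, Neumann and Seifried \cite{NS} obtain an error that is geometric in $n$ by storing the exact times of the first $n$ shocks. Counting memory states is classical for finite stochastic games; see \cite{HIN} and the references there. We know of no earlier quantitative lower bound on the memory needed in regime switching MFGs.

Let $\ep(N,M)$ be the smallest Nash gap of the $N$-player game when each player observes its own state and the chain, but retains the past of the chain only through $M$ memory states (Definition~\ref{def:memory}). Let $\ell\in\{1,2,\dots,\infty\}$ be the largest number of switches that the chain can make. Thus $\ell=\infty$ exactly when the chain can reach a cycle. For $M\ge3$ put
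\begin{equation}\label{eq:Psi}
\Psi(M)=\begin{cases}(2/\ell)\log M,&\ell<\infty,\\[2pt] 2\sqrt{\log M\,\log\log M},&\ell=\infty.\end{cases}
\end{equation}
Our results have two parts.

\smallskip\noindent
{\bf Approximate equilibria with finite memory:} Consider a convex game with nondegenerate state-independent volatility, coefficients that are smooth in the measure, and a Lipschitz MFG feedback (Hypothesis~\ref{hyp}). Theorem~\ref{thm:upper} shows that, for large $N$,
\[
\ep(N,M)\le C/N+e^{-(1+o(1))\Psi(M)}.
\]
The strategies are run by an automaton that coarsens the stored switching times whenever a new switch occurs. The volatility may depend on the regime.

\smallskip\noindent
{\bf A matching lower bound:} Our main result is Theorem~\ref{thm:lower}. For any chain with $\ell\ge1$ and any horizon, we give explicit scalar games with quadratic Hamiltonian and autonomous analytic coefficients, depending on a coupling parameter $\ka$. For almost every small $\ka$ and all large $N$,
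\[
\ep(N,M)\ge c/N+e^{-(1+o(1))\Psi(M)}.
\]
This has two consequences for these games. \emph{(i) The cost of an algebraic rate:} If $\ell=\infty$ and $0<\chi<1$, the least $M$ that achieves the gap $N^{-\chi}$ satisfies
\[
\log M\sim\frac{\chi^2}{8}\,\frac{(\log N)^2}{\log\log N}.
\]
The constant does not depend on the number of regimes, the switching rates or the horizon. \emph{(ii) The current regime does not suffice:} With bounded memory the gap stays bounded away from zero. Hence the function $u$ of \cite{WC} must in general depend on $\mu_t$ as well (Remark~\ref{rem:WC}).

\smallskip
The rate $2\sqrt{\log M\log\log M}$ comes from coding theory. Aurzada, Dereich, Scheutzow and Vormoor \cite{ADSV} proved that it governs the mean square error for quantizing the path of an alternating Poisson process in $L^1$. Our automaton is a recursive version of their code, in which the precision depends on the number of jumps. Their lower bound does not apply to the game, because the past regimes affect future payoffs only through the solution of a nonlinear Fokker--Planck equation, which is strongly smoothing. Our main task is to show that this smoothing saves no memory at leading order. We do so by making the coupling and the switching times complex, bounding a Jacobian from below at zero coupling, and carrying the bound to almost every small coupling by Cartan's estimate.

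\emph{Structure and Organization of the Paper.} Section~\ref{sec:setup} defines the game and the memory constraint. Section~\ref{sec:upper} constructs the automaton and proves the upper bound. Section~\ref{sec:lower} contains the example and the lower bound.

\begin{notation}
\begin{enumerate}[label={(N\arabic*)}]
\item $\mathcal P_2(\R^d)$ carries the Wasserstein distance $W_2$, and $M_p(\mu)=(\int|x|^pd\mu)^{1/p}$.
\item $\frac{\delta h}{\delta\mu}$ is the linear functional derivative, $D_\mu h=\nabla_y\frac{\delta h}{\delta\mu}$ and $D^2_\mu h=\nabla_y\nabla_{y'}\frac{\delta^2h}{\delta\mu^2}$.
\item $\KL$ is relative entropy. Recall that $\int(\sqrt{dP}-\sqrt{dP'})^2\le\KL(P|P')$.
\item $\xi_{[s,t]}$ is the restriction of a path $\xi$ to $[s,t]$.
\item The constants $c,C>0$ may change from line to line. They never depend on $N$, $M$, the number $k$ of switches, or the strategies.
\end{enumerate}
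\end{notation}

\section{Regime Switching $N$-player Game with Finite Memory}\label{sec:setup}

We use the game of \cite[Section 5]{WC} and add a constraint on what the players remember.

\subsection{The game} Fix $T>0$. Let $I$ be a Markov chain on $\cs=\{1,\dots,s_0\}$ with generator $(q_{ii'})$ and $I_0=i_0$. Let $W^1,\dots,W^N$ be independent $d$-dimensional Brownian motions, independent of $I$, and let $(\cf_t)$ be the augmented filtration generated by all these processes. Denote by $\mathbb A$ the space of $\R^m$-valued progressively measurable $\beta$ with $\|\beta\|^2=\E\int_0^T|\beta_t|^2dt<\infty$. A profile $\al\in\mathbb A^N$ determines states and costs by
\begin{gather}
dX^j_t=b(t,X^j_t,\mu^N_t,\al^j_t,I_t)\,dt+\sigma(t,\mu^N_t,I_t)\,dW^j_t,\quad X_0^j=x_0,\quad \mu^N_t=\frac1N\sum_{l=1}^N\delta_{X^l_t},\label{eq:state}\\
J^j(\al)=\E\Big[\int_0^Tf(t,X^j_t,\mu^N_t,\al^j_t,I_t)\,dt+g(X^j_T,\mu^N_T,I_T)\Big].\nonumber
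\end{gather}
Its Nash gap is
\[
\Gap(\al)=\max_{j}\Big[J^j(\al)-\inf_{\beta\in\mathbb A}J^j(\beta,\al^{-j})\Big].
\]
Let $\ell$ be the supremum of those $k$ for which there are $i_1,\dots,i_k\in\cs$ with $q_{i_{n-1}i_n}>0$ for $1\le n\le k$. We assume $\ell\ge1$ and define $\Psi$ by \eqref{eq:Psi}.

\begin{definition}\label{def:memory}
A profile $\al\in\mathbb A^N$ has memory $M$ if, for each player $j$ and each $s\in[0,T)$, there are measurable maps $\phi$ and $\zeta$, with $\zeta$ taking values in $\{1,\dots,M\}$, such that
\begin{equation}\label{eq:memory}
\al^j_t=\phi\big(t,X^j_{[0,t]},\zeta(X^j_{[0,s]},I_{[0,s]}),I_{[s,t]}\big)\qquad dt\otimes\PP\text{-a.e. on }(s,T]\times\Omega.
\end{equation}
We write $\ep(N,M)$ for the infimum of $\Gap(\al)$ over all profiles with memory $M$.
\end{definition}

\begin{remark}
The definition covers every time-dependent automaton with $M$ states that reads the chain and the player's own state. The clock, the current regime and the player's own state path are not counted as memory. Different players may use different rules. As in \cite{CD,WC}, deviations are unrestricted.
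\end{remark}

\subsection{Assumptions} Given a feedback $a(t,x,\mu,i)$ that is Lipschitz in $(x,\mu)$ and a measurable path $\om:[0,T]\to\cs$, let $\mu^\om_t$ be the law at time $t$ of the solution of the McKean--Vlasov equation
\begin{equation}\label{eq:MKV}
d\bar X_t=b\big(t,\bar X_t,\mu^\om_t,a(t,\bar X_t,\mu_t^\om,\om_t),\om_t\big)dt+\sigma(t,\mu^\om_t,\om_t)\,dW_t,\qquad\bar X_0=x_0.
\end{equation}
Put $\mu_t=\mu^I_t$. Let $\bar X^j$ solve \eqref{eq:MKV} with $\om=I$ and $W=W^j$, and let $\bar\al^j_t=a(t,\bar X^j_t,\mu_t,I_t)$. Given $I$, the variables $\bar X^j_t$ are independent with law $\mu_t$.

\begin{hypothesis}\label{hyp}
The coefficients are measurable, and the following hold uniformly in $(t,i)$.
\begin{enumerate}[label={(H\arabic*)}]
\item\label{H1} $b=b_0(t,\mu,i)+b_1(t,i)x+b_2(t,i)\al$. The functions $b_0,b_1,b_2,\sigma$ and $\sigma^{-1}$ are bounded, and $b_0,\sigma$ are Lipschitz in $\mu$.
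\item\label{H2} For some $\lambda>0$, the functions $f-\lambda|\al|^2$ and $g$ are convex and $C^1$ in $(x,\al)$. The gradients $\nabla f,\nabla g$ in these variables are Lipschitz in $(x,\mu,\al)$. At $(x,\mu,\al)=(0,\delta_0,0)$ the functions $f,g,\nabla f,\nabla g$ are bounded. Replacing $\mu$ by $\mu'$ changes $f$ and $g$ by at most
\[
C\big(1+|x|+|\al|+M_2(\mu)+M_2(\mu')\big)W_2(\mu,\mu').
\]
\item\label{H3} Each $h\in\{b_0,\sigma,\nabla f,\nabla g\}$ has two linear functional derivatives in $\mu$, and $D_\mu h$, $D^2_\mu h$ are bounded.
\item\label{H4} There is a measurable feedback $a$, Lipschitz in $(x,\mu)$ and bounded at $(0,\delta_0)$, that is an MFG equilibrium. That is, $\bar\al^1$ is optimal among $(I,W^1)$-adapted controls when $\mu^N$ is replaced by the fixed flow $\mu$.
\end{enumerate}
\end{hypothesis}

Let $\Phi$ be the resolvent of $\dot\xi=b_1(t,I_t)\xi$. By convexity, a control is optimal against a fixed flow if and only if, along its trajectory,
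\begin{equation}\label{eq:FOC}
\nabla_\al f+b_2^\top P_t=0,\qquad P_t=\E\Big[\Phi(T,t)^\top\nabla g+\int_t^T\Phi(u,t)^\top\nabla_xf\,du\,\Big|\,\cf_t\Big].
\end{equation}
Adding independent Brownian motions to the filtration does not affect this condition. Hence $\bar\al^1$ is also optimal in $\mathbb A$.

Condition \ref{H4} is automatic when the interaction is weak, which is the situation considered in \cite{WC}. The proof is the usual construction of a master field; see \cite{CD2}.

\begin{lemma}\label{lem:weak}
Assume \ref{H1} and \ref{H2}. There is $c_*>0$, depending only on $T$, $\lambda$, the bounds on $b_1,b_2$ and the Lipschitz constants of $\nabla f,\nabla g$ in $(x,\al)$, with the following property. If $b_0,\sigma,\nabla f,\nabla g$ are $c_*$-Lipschitz in $\mu$, then the MFG has a unique equilibrium with $I$-adapted flow, and \ref{H4} holds.
\end{lemma}

\begin{proof}
Start the chain from $i$ at time $s$. Give the $I$-adapted flows on $[s,T]$ the metric $\mathsf d(\nu,\nu')=\sup_t(\E W_2^2(\nu_t,\nu'_t))^{1/2}$. For an initial state $x$ and a flow $\nu$, the cost is strongly convex in the control. Changing $(x,\nu)$ to $(x',\nu')$ changes its gradient by at most $C(|x-x'|+c_*\mathsf d(\nu,\nu'))$. The same bound follows in $L^2$ for the optimal controls and for the optimal states $X^{x,\nu}_t$. If $Cc_*\le1/2$, then for each initial law $\pi$ the map
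\[
\nu\mapsto\Big(\int\mathrm{Law}(X_t^{x,\nu}\mid I)\,\pi(dx)\Big)_{s\le t\le T}
\]
is a contraction. Its fixed point $\nu^{s,\pi,i}$ is Lipschitz in $\pi$. Let $U(s,x,\pi,i)$ be the value of $P_s$ for the initial state $x$ and this flow. Then $U$ is Lipschitz in $(x,\pi)$ and bounded at $(0,\delta_0)$. It is measurable in $s$, because the minimizers and the fixed points are limits of Picard iterations.

Now take the equilibrium started at time $0$ and condition on $\cf_s$. By \eqref{eq:FOC} and the Markov property, its control on $[s,T]$ is optimal from $(\bar X_s,I_s)$ against $\mu_{[s,T]}$. Averaging over $\bar X_s$ given $I$ shows that $\mu_{[s,T]}=\nu^{s,\mu_s,I_s}$. Hence $P_s=U(s,\bar X_s,\mu_s,I_s)$. Define $a$ as the solution $\al$ of $\nabla_\al f+b_2^\top U=0$. It is Lipschitz by strong convexity.
\end{proof}

\section{Approximate Nash Equilibrium with Finite Memory}\label{sec:upper}

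In this section we assume Hypothesis~\ref{hyp}. We first show that the Nash gap is quadratic in the error with which the players track $\mu_t$. We then track $\mu_t$ by an automaton. Note that $M_4(\mu^\om_t)\le C$ uniformly in $t$ and $\om$.

\subsection{Nash gap and tracking error} We begin with a standard sampling estimate.

\begin{lemma}\label{lem:sampling}
Let $\bar\mu^N_t=\frac1N\sum_l\delta_{\bar X_t^l}$. If $h(t,x,\mu,\al,i)$ is Lipschitz in $\mu$ and has bounded derivatives as in \ref{H3}, then
\[
\E\big|h(t,\bar X^j_t,\bar\mu^N_t,\bar\al^j_t,I_t)-h(t,\bar X^j_t,\mu_t,\bar\al^j_t,I_t)\big|^2\le C/N.
\]
\end{lemma}

\begin{proof}
Replacing the atom $\bar X^j_t$ of $\bar\mu_t^N$ by a conditionally independent copy costs $C/N$. After conditioning on $(I,\bar X^j)$, we are left with a function $h(\mu)$ and independent samples $\xi_1,\dots,\xi_N$ from $\mu$. Put $\nu_n=\frac1N\sum_{l\le n}\delta_{\xi_l}+(1-\frac nN)\mu$. Taylor's formula gives
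\[
h(\nu_n)-h(\nu_{n-1})=\frac1N\int\frac{\delta h}{\delta\mu}(\nu_{n-1},y)\,(\delta_{\xi_n}-\mu)(dy)+O\Big(\frac{1+|\xi_n|^2}{N^2}\Big).
\]
The first terms on the right are martingale differences bounded by $C(1+|\xi_n|)/N$. Summing over $n$ proves the claim.
\end{proof}

\begin{proposition}\label{prop:gap}
There is $N_0$ such that the following holds for $N\ge N_0$. Let $\hat\mu$ be an $I$-adapted flow with $M_2(\hat\mu_t)\le C$, and let $\al^j_t=a(t,X^j_t,\hat\mu_t,I_t)$ in \eqref{eq:state}. Then
\[
\Gap(\al)\le C\eta^2,\qquad\text{where }\ \eta^2=\frac1N+\sup_t\E W_2^2(\hat\mu_t,\mu_t).
\]
\end{proposition}

\begin{proof}
We have $W_2^2(\mu_t^N,\bar\mu_t^N)\le\frac1N\sum_l|X^l_t-\bar X^l_t|^2$. Lemma~\ref{lem:sampling} for $b_0,\sigma$ and Gronwall's inequality therefore give
\begin{equation}\label{eq:chaos}
\sup_t\E\big[|X^j_t-\bar X^j_t|^2+|\al_t^j-\bar\al_t^j|^2+W_2^2(\mu_t^N,\bar\mu_t^N)\big]\le C\eta^2.
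\end{equation}
Let player $1$ deviate to $\beta$, and put $r=\|\beta-\al^1\|$. Denote the new states by $\tilde X^l$ and their empirical measure by $\tilde\mu^N$. Let $Y$ be the state of player $1$ under $\beta$ when the old flow $\mu^N$ is kept in the coefficients. Gronwall's inequality, applied first to $\frac1N\sum_l\E|\tilde X^l_t-X^l_t|^2$ and then to $\E|\tilde X^1_t-Y_t|^2$, yields
\[
\sup_t\E\big[W_2^2(\tilde\mu^N_t,\mu^N_t)+|\tilde X^1_t-Y_t|^2\big]\le Cr^2/N.
\]
By \ref{H2}, replacing $(\tilde X^1,\tilde\mu^N)$ by $(Y,\mu^N)$ changes the cost by at most $C(1+r)r/\sqrt N$.

The process $\xi=Y-X^1$ solves $\dot\xi=b_1\xi+b_2(\beta-\al^1)$ with $\xi_0=0$. By convexity, the cost of $(Y,\mu^N,\beta)$ exceeds $J^1(\al)$ by at least
\[
\lambda r^2+\E\Big[\int_0^T\nabla f\cdot(\xi_t,\beta_t-\al^1_t)\,dt+\nabla g\cdot\xi_T\Big],
\]
where the gradients are evaluated at $(X^1,\mu^N,\al^1)$. If we evaluate them at $(\bar X^1,\mu,\bar\al^1)$ instead, the expectation vanishes by \eqref{eq:FOC}. By \eqref{eq:chaos} and Lemma~\ref{lem:sampling}, this substitution costs at most $C\eta r$. Hence, for large $N$,
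\[
J^1(\beta,\al^{-1})-J^1(\al)\ge\lambda r^2-C\eta r-\frac{C(1+r)r}{\sqrt N}\ge\frac\lambda2r^2-C\eta r\ge-C\eta^2.
\]
The same holds for every player by symmetry.
\end{proof}

\subsection{The automaton} By an \emph{$n$-cell} we mean an interval $[Tl^2/n^2,T(l+1)^2/n^2)$ with $0\le l<n$, the last one being closed. If $\sigma$ depends on the regime, a synchronous coupling gives only the square root of the next estimate. We avoid this loss by a Fisher information bound, which we obtain from the shift argument of \cite{FYW}.

\begin{lemma}\label{lem:stab}
If $\om$ and $\om'$ agree outside $k$ of the $n$-cells, then $\sup_tW_2(\mu^\om_t,\mu^{\om'}_t)\le Ck/n$.
\end{lemma}

\begin{proof}
By the triangle inequality we may assume that the paths differ on a single cell, with endpoints $s<s'$. The flows agree up to time $s$; call their common value there $\pi$. After $s'$ they solve the same Lipschitz McKean--Vlasov equation, so their distance grows by at most a constant factor. It is thus enough to show that $W_2(\mu^\om_t,\pi)\le C/n$ for $t\in[s,s']$.

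The drift on $[s,t]$ contributes at most $C(s'-s)\le C/n$. The stochastic integral is Gaussian and independent of $\bar X_s$, with covariance $\Sigma$ satisfying $|\Sigma|\le C(s'-s)$. It remains to bound $W_2(\pi*\mathcal N(0,\Sigma),\pi)$. If $s=0$, this is at most $C\sqrt{s'}\le C/n$.

Let $s>0$ and $y\in\R^d$. On $[0,s]$ the process $\bar X_u+uy/s$ solves \eqref{eq:MKV}, with the same flow $\mu^\om$, up to an extra drift bounded by $C|y|/s$. Since $\sigma^{-1}$ is bounded, Girsanov's theorem gives $\KL(\pi*\delta_y|\pi)\le C|y|^2/s$. For $\epsilon>0$ and $v\in[0,1]$, let $p_v$ be the smooth positive density of $\pi*\mathcal N(0,\epsilon\,\mathrm{Id}+v\Sigma)$. Convolution decreases relative entropy, so
\[
\int\big(\sqrt{p_v(x-y)}-\sqrt{p_v(x)}\big)^2dx\le C|y|^2/s.
\]
Letting $y\to0$, Fatou's lemma gives $\int|\nabla\log p_v|^2p_v\le C/s$. The curve $v\mapsto p_v$ solves the continuity equation with velocity $-\frac12\Sigma\nabla\log p_v$, so its $W_2$-length is at most $C|\Sigma|/\sqrt s$. Let $\epsilon\to0$ and note that $(s'-s)/\sqrt s\le3\sqrt T/n$.
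\end{proof}

\begin{theorem}\label{thm:upper}
Under Hypothesis~\ref{hyp} there are $C$ and $N_0$ such that, for $N\ge N_0$ and $M\ge3$,
\[
\ep(N,M)\le\frac CN+e^{-(1+o(1))\Psi(M)}.
\]
The term $o(1)$ does not depend on $N$ and tends to zero as $M\to\infty$.
\end{theorem}

\begin{proof}
\emph{Step 1: Construction.} For $k\ge1$ with $M^{1/k}\ge4s_0$, let $n_k$ be the largest power of two not exceeding $M^{1/k}/(4s_0)$. After $k$ switches, the automaton stores the $k$ regimes entered and the $n_k$-cells containing the $k$ switching times. The partitions into $n_k$-cells are nested and become coarser as $k$ grows. Hence the new memory state can be computed from the old one at each switch. Once $M^{1/k}<4s_0$, the automaton moves to an absorbing state. Including this state and the initial one, the number of states is at most
\[
2+\sum_k(s_0n_k)^k\le2+M\sum_{k\ge1}4^{-k}\le M.
\]

From the memory at time $t$, form a path $\hat\om$ by placing each switch at the left endpoint of its cell, and set $\hat\mu_t=\mu_t^{\hat\om}$. In the absorbing state set $\hat\mu_t=\delta_{x_0}$. The profile of Proposition~\ref{prop:gap} then has memory $M$.

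\emph{Step 2: Error.} Before the first switch, $\hat\mu_t=\mu_t$. After $k\ge1$ switches, Lemma~\ref{lem:stab} gives
\[
W_2^2(\hat\mu_t,\mu_t)\le Ck^2M^{-2/k}.
\]
This also holds in the absorbing state, where $M^{-1/k}\ge c$. The bound increases with $k$, which settles the case $\ell<\infty$.

If $\ell=\infty$, the number of switches is stochastically dominated by a Poisson variable. Put $r=\log M$ and fix $\eta\in(0,1)$. Then
\[
\sup_t\E W_2^2(\hat\mu_t,\mu_t)\le\sum_{k\ge1}\frac{C^k}{k!}e^{-2r/k}\le C_\eta\exp\Big(-\min_{k\ge1}\Big[(1-\eta)k\log k+\frac{2r}k\Big]\Big).
\]
For $k\le\sqrt r/\log r$ the bracket is at least $2\sqrt r\log r$. For larger $k$ we have $\log k\ge(\frac12-o(1))\log r$, so the bracket is at least $2\sqrt{(1-\eta-o(1))\,r\log r}$. Since $\eta$ is arbitrary, Proposition~\ref{prop:gap} completes the proof.
\end{proof}

\section{Lower Bound on the Nash Gap}\label{sec:lower}

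We now construct games for which Theorem~\ref{thm:upper} is sharp. The chain and the horizon remain arbitrary.

\subsection{The example} Let $d=m=1$, $x_0=0$, $b=\al$ and $\sigma=\sqrt2$. Put
\[
H(x)=e^{-x^2/2},\qquad K(x,y)=H(x)H(x-y),\qquad K\mu(x)=\int K(x,y)\,\mu(dy).
\]
For a coupling parameter $\ka>0$ we prescribe the feedback
\begin{equation}\label{eq:a}
a(x,\mu,i)=-x+\ka h(x,\mu,i),\qquad h(x,\mu,i)=iH(x)+K\mu(x),
\end{equation}
and choose costs that make it an equilibrium. Let
\[
\mathcal Gh(x,\mu,i)=\int\big(\partial_y^2K(x,y)+a(y,\mu,i)\partial_yK(x,y)\big)\mu(dy)+H(x)\sum_{i'\in\cs}q_{ii'}\,i',
\]
and define
\begin{equation}\label{eq:costs}
\begin{gathered}
f=\frac{\al^2}2+F,\qquad F=\frac{a^2}2+\ka\,\partial_xh+\ka\int_0^x\mathcal Gh(z,\mu,i)\,dz,\\
g=\frac{x^2}2-\ka\int_0^xh(z,\mu,i)\,dz.
\end{gathered}
\end{equation}
For $\ka=0$ these costs are $f=(\al^2+x^2)/2$ and $g=x^2/2$.

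\begin{lemma}\label{lem:example}
For small $\ka$, the game \eqref{eq:costs} satisfies Hypothesis~\ref{hyp}, and \eqref{eq:a} gives its unique MFG equilibrium.
\end{lemma}

\begin{proof}
Both $H$ and $K$ are analytic Schwartz functions. Hence $F$ and $g$ have the form
\begin{equation}\label{eq:form}
\frac{x^2}2+\ka\iint R(x,y,y',i)\,\mu(dy)\,\mu(dy'),
\end{equation}
where $R$ is analytic and is bounded together with each of its derivatives, uniformly in $\ka\le1$. This gives \ref{H1}--\ref{H3} for small $\ka$. By construction,
\begin{equation}\label{eq:master}
\partial_xF=a\,\partial_xa+\partial_x^2a+\ka\,\mathcal Gh,\qquad\partial_xg=-a.
\end{equation}
By It\^o's formula, $\bar\al^1_t=a(\bar X^1_t,\mu_t,I_t)$ therefore has drift $\partial_xF$ and terminal value $-\partial_xg$. This is \eqref{eq:FOC} with $P=-\bar\al^1$. Uniqueness follows from Lemma~\ref{lem:weak}.
\end{proof}

\subsubsection{\bf Strategy of proof} We first show that a profile with a small gap must nearly reproduce the feedback \eqref{eq:a}, and hence the function $K\mu_t$. We then show that, on paths with $k$ switches, this function retains $k-o(k)$ of their degrees of freedom with controlled distortion. Finally, we turn a strategy with memory $M$ into an approximation of $K\mu_t$ by $M$ functions and apply a volume bound.

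\subsection{Profiles with a small gap}

\begin{proposition}\label{prop:coercive}
For small $\ka>0$ there is $N_0$ such that, for $N\ge N_0$ and any $M$, every profile with memory $M$ satisfies
\[
\Gap(\al)\ge\frac cN+\frac cN\sum_{j=1}^N\E\int_0^T|\al^j_t-a(X^j_t,\mu_t,I_t)|^2dt.
\]
\end{proposition}

\begin{proof}
Put $e^j_t=\al^j_t-a(X^j_t,\mu^N_t,I_t)$ and $\mathcal E=\frac1N\sum_j\|e^j\|^2$.

\emph{Step 1: The gap controls $\mathcal E$.} By \eqref{eq:form}, the gradient in $\mathbb A$ of $\beta\mapsto J^j(\beta,\al^{-j})$ is Lipschitz, uniformly in $N$. Its value at $\al^j$ is
\[
G^j_t=\al^j_t+\E\Big[\partial_xg(X^j_T,\mu^N_T,I_T)+\int_t^T\partial_xF(X^j_s,\mu^N_s,I_s)\,ds\,\Big|\,\cf_t\Big]+O(1/N).
\]
One step of gradient descent shows that $\Gap(\al)\ge c\|G^j\|^2$. By \eqref{eq:master} and It\^o's formula, $a(X^j_t,\mu^N_t,I_t)$ has drift $\partial_xF+r^j_t$, where
\[
r^j_t=\partial_xa\;e^j_t+\frac\ka N\sum_l\partial_yK(X^j_t,X^l_t)\,e^l_t+O(1/N).
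\]
Hence $e^j_t=G^j_t+\E[\int_t^Tr^j_s\,ds\mid\cf_t]+O(1/N)$. We square this identity, take expectations, average over $j$ and apply Gronwall's inequality backward in time. This gives
\begin{equation}\label{eq:E1}
\mathcal E\le C\big(\Gap(\al)+N^{-2}\big).
\end{equation}

\emph{Step 2: Comparison with the limit.} The drift of $X^j$ is $a(X^j,\mu^N,I)+e^j$. Lemma~\ref{lem:sampling} for $K\mu(x)$ and Gronwall's inequality give
\begin{equation}\label{eq:E2}
\frac1N\sum_j\E\int_0^T\Big(|X^j_t-\bar X^j_t|^2+|\al^j_t-a(X^j_t,\mu_t,I_t)|^2\Big)dt\le C\Big(\mathcal E+\frac1N\Big).
\end{equation}

\emph{Step 3: $\mathcal E\ge c/N$.} By \eqref{eq:memory} with $s=0$, the control $\al^j$ is a nonanticipating function of $(X^j,I)$. Given $I$, the states thus solve a decoupled system with additive noise and square integrable drift. Such a solution is unique in law, by Girsanov's theorem and localization (see \cite[Chapter 7]{LS}). The product of its marginal laws is also a solution. So the $X^j$ are independent given $I$. Moreover $W^j$, and hence $\bar X^j$, is a function of $(X^j,I)$.

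Let $\Pi^j\xi=\xi-\E[\xi\mid X^j,I]$. Then
\[
\Pi^je^j_t=-\frac\ka N\sum_{l\ne j}\Pi^jK(X^j_t,X^l_t),
\]
and the summands are orthogonal. For $l\neq j$, the number
\[
v=\int_0^T\E|\Pi^jK(\bar X^j_t,\bar X^l_t)|^2dt=\int_0^T\E\big[\operatorname{Var}_{y\sim\mu_t}K(\bar X^j_t,y)\big]dt
\]
does not depend on $N$ or $\al$. It is positive because $\mu_t$ has a density. Since $K$ is Lipschitz, \eqref{eq:E2} gives
\[
\mathcal E\ge\ka^2\,\frac{N-1}{N^2}\Big(\frac v2-C\mathcal E-\frac CN\Big).
\]
Thus $\mathcal E\ge c/N$ for large $N$. Now \eqref{eq:E1} yields $\mathcal E+1/N\le C\Gap(\al)$ for large $N$, and \eqref{eq:E2} completes the proof.
\end{proof}

\subsection{Dependence of the population on the switching times} Fix a finite $k$ with $1\le k\le\ell$, and regimes $i_1,\dots,i_k$ with $q_{i_{n-1}i_n}>0$. Put
\[
\theta=T/4,\qquad\Delta=\theta/(k+1),\qquad t_n=\theta+n\Delta\quad(0\le n\le k+1).
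\]
Let $\mathbf t=(t_1,\dots,t_k)$ and
\[
\cc_k=\{\tau\in\R^k:\max_n|\tau_n-t_n|\le\Delta/8\}.
\]
For $\tau\in\cc_k$, let $\om^\tau$ be the path that starts at $i_0$, enters $i_n$ at time $\tau_n$, and has no other switches. All its switches occur in $(\theta,2\theta)$.

Let $(\mathsf P_t)$ be the Ornstein--Uhlenbeck semigroup, with generator $L=\partial_x^2-x\partial_x$. Let $\gamma_t=\mathcal N(0,1-e^{-2t})$, which is the equilibrium flow for $\ka=0$. Define
\begin{equation}\label{eq:Lambda}
\Lambda(\ka,\tau)(t,x)=\ka^{-1}\big(K\mu^{\om^\tau}_t(x)-K\gamma_t(x)\big),\qquad t\in[3\theta,T].
\end{equation}
We view $\Lambda(\ka,\tau)$ as an element of
\[
\ch=L^2\big([3\theta,T]\times\R,\ e^{-x^2/(1-e^{-2\theta})}\,dt\,dx\big),
\]
which we complexify when needed. The constants in the next two lemmas depend on neither $\ka$ nor $k$. The first lemma uses the familiar device of treating the speed of time as a complex parameter; see \cite{Henry}.

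\begin{lemma}\label{lem:holo}
There are $\ka_1>0$ and $B<\infty$ such that $\Lambda$ extends to a holomorphic $\ch$-valued map on
\[
\{(\ka,\tau)\in\mathbb C^{1+k}:|\ka|<\ka_1,\ \max_n|\tau_n-t_n|<\Delta/4\},
\]
with $|\Lambda(\ka,\tau)(t,x)|\le B$. In particular, for $|\ka|<\ka_1$ and $\tau\in\cc_k$, the derivative $A=D_\tau\Lambda$ satisfies
\begin{equation}\label{eq:Cauchy}
\|A(\ka,\tau)\|\le Ck,\qquad\|D_\tau A(\ka,\tau)\|\le Ck^2.
\end{equation}
\end{lemma}

\begin{proof}
We work in $L^2(\gamma)$, where $\gamma=\mathcal N(0,1)$. The normalized Hermite polynomials satisfy $L\mathsf h_n=-n\mathsf h_n$ and $\partial^*\mathsf h_n=\sqrt{n+1}\,\mathsf h_{n+1}$, where $\partial^*=x-\partial_x$. For $\operatorname{Re}z>0$ put $p_z=\sum_ne^{-nz}\mathsf h_n(0)\mathsf h_n$, so that $\gamma_t=p_t\gamma$. The spectral decomposition and Mehler's formula give
\begin{equation}\label{eq:semigroup}
\|e^{zL}\partial^*\|\le(\operatorname{Re}z)^{-1/2},\qquad\|p_z\|=(1-e^{-4\operatorname{Re}z})^{-1/4}.
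\end{equation}

Let $\Theta(t)=t$ outside $(\theta,2\theta)$, let $\Theta(t_n)=\tau_n$ for $1\le n\le k$, and interpolate linearly. Then $\Theta$ is affine in $\tau$ and $|\Theta'-1|\le1/2$. Consider the equation
\begin{equation}\label{eq:fixed}
\begin{aligned}
w(t)&=\int_0^t\Theta'(u)\,e^{(\Theta(t)-\Theta(u))L}\,\partial^*\big[h(\cdot,\rho(u)\gamma,\om^{\mathbf t}_u)\,\rho(u)\big]\,du,\\
\rho(u)&=p_{\Theta(u)}+\ka w(u),
\end{aligned}
\end{equation}
for a bounded measurable $w:[0,T]\to L^2(\gamma)$. We have $\sup_x|h(x,\rho\gamma,i)|\le s_0+\|\rho\|$. If $|\ka|\sup_u\|w(u)\|\le1$, then $\|\rho(u)\|\le Cu^{-1/4}$. By \eqref{eq:semigroup}, the integral in \eqref{eq:fixed} then has norm at most
\[
C\int_0^t(t-u)^{-1/2}u^{-1/2}du=C\pi=:B.
\]
Its Lipschitz constant in $w$ is at most $C|\ka|\int_0^t(t-u)^{-1/2}u^{-1/4}du\le C|\ka|$. For small $\ka_1$, equation \eqref{eq:fixed} therefore defines a contraction of the ball of radius $B$. For each $t$ the Picard iterates are holomorphic in $(\ka,\tau)$, and they converge uniformly. So $w(t)$ is holomorphic.

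Now let $(\ka,\tau)$ be real. A change of variables shows that the signed measures $\nu_t=\rho(\Theta^{-1}(t))\gamma$ satisfy, for bounded measurable $\varphi$,
\begin{equation}\label{eq:Duhamel}
\int\varphi\,d\nu_t=\mathsf P_t\varphi(0)+\ka\int_0^t\!\!\int h(y,\nu_u,\om^\tau_u)\,\partial_y\mathsf P_{t-u}\varphi(y)\,\nu_u(dy)\,du.
\end{equation}
By It\^o's formula, so does $\mu^{\om^\tau}$. Both flows are bounded in total variation, and $\|\partial_y\mathsf P_u\varphi\|_\infty\le Cu^{-1/2}\|\varphi\|_\infty$. The singular Gronwall lemma shows that they coincide. Since $\Theta(t)=t$ for $t\ge3\theta$, we obtain $\Lambda(\ka,\tau)(t,\cdot)=K(w(t)\gamma)$. This is the required extension, and \eqref{eq:Cauchy} follows from Cauchy's estimates.
\end{proof}

At zero coupling the derivative can be computed explicitly.

\begin{lemma}\label{lem:zero}
For $\tau\in\cc_k$ and $v\in\R^k$ we have $\|A(0,\tau)v\|_\ch\ge e^{-Ck}|v|$.
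\end{lemma}

\begin{proof}
By \eqref{eq:Duhamel}, $\Lambda(0,\tau)$ is the sum of a term independent of $\tau$ and of $\int_\theta^{2\theta}\om^\tau_uS_u\,du$, where
\[
S_u(t,x)=\int H(y)\,\partial_y\big[\mathsf P_{t-u}K(x,\cdot)\big](y)\,\gamma_u(dy).
\]
Hence $\partial_{\tau_n}\Lambda(0,\tau)=(i_{n-1}-i_n)S_{\tau_n}$. We use $\partial_y\mathsf P_s=e^{-s}\mathsf P_s\partial_y$ and
\[
H\gamma_u=(2-e^{-2u})^{-1/2}\,\mathcal N\Big(0,\frac{1-e^{-2u}}{2-e^{-2u}}\Big).
\]
A Gaussian integration then gives
\[
S_u(t,x)=\frac{e^{-(t-u)}}{(2-e^{-2u})^{1/2}\,\vartheta^{3/2}}\;x\,e^{-x^2/2}\,e^{-x^2/(2\vartheta)},\qquad
\vartheta=\vartheta(u,t)=2-\frac{e^{-2(t-u)}}{2-e^{-2u}}.
\]
For $u\in[\theta,2\theta]$ and $t\in[3\theta,T]$ we have $1\le\vartheta\le2-c$ and
\[
\partial_u\log(2-\vartheta)=\frac{4-4e^{-2u}}{2-e^{-2u}}\ge c.
\]
Fix $t$ and put $z_n=\exp(-1/(2\vartheta(\tau_n,t)))$. It follows that $e^{-1/2}\le z_n\le1$ and $|z_n-z_{n'}|\ge c|n-n'|/k$. Moreover,
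\[
\big(A(0,\tau)v\big)(t,x)=xe^{-x^2/2}\,V(x^2),\qquad V(s)=\sum_{n=1}^kc_nv_nz_n^s,\qquad|c_n|\ge c.
\]

Let $\sum_{r<k}\pi_{n,r}z^r$ be the Lagrange polynomial that equals $1$ at $z_n$ and vanishes at the other nodes. Then
\[
c_nv_nz_n^s=\sum_{r<k}\pi_{n,r}V(s+r),\qquad\sum_{r<k}|\pi_{n,r}|\le\frac{(Ck)^{k-1}}{(n-1)!\,(k-n)!}\le e^{Ck}.
\]
Squaring, integrating over $s\in[1,2]$ and summing over $n$, we obtain $|v|^2\le e^{Ck}\int_1^{k+1}V(s)^2ds$. Substitute $s=x^2$. For $1\le x\le\sqrt{k+1}$, all the Gaussian weights are at least $e^{-Ck}$. Integration in $t$ finishes the proof.
\end{proof}

For large $k$ this bound is too small to be carried to a fixed $\ka$ by perturbation. We use Cartan's estimate instead, in the form given in \cite[Chapter I, Theorem 11]{Levin}.

\begin{lemma}\label{lem:Cartan}
Let $G$ be holomorphic near $\{|z|\le2eR\}$, with $G(0)=1$ and $\log|G|\le D$ on this disc. Let $0<\eta<1$. Then $\log|G(z)|\ge-(2+\log\frac{3e}{2\eta})D$ for all $|z|\le R$ outside a family of discs whose radii sum to at most $4\eta R$.
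\end{lemma}

\begin{proposition}\label{prop:quant}
There is $\ka_0>0$ such that the following holds for almost every $\ka\in(0,\ka_0)$, and for every such $\ka$ if $\ell<\infty$. As $M\to\infty$, one can choose $k=k(M)\le\ell$ with $k=o(\Psi(M))$ and
\[
\inf_{y_1,\dots,y_M\in\ch}\ \int_{\cc_k}\min_{z\le M}\|\Lambda(\ka,\tau)-y_z\|_\ch^2\,d\tau\ge e^{-(1+o(1))\Psi(M)}.
\]
\end{proposition}

\begin{proof}
If $\ell<\infty$, take $k=\ell$. By Lemmas~\ref{lem:holo} and \ref{lem:zero}, for small $\ka$ the map $\Lambda(\ka,\cdot)$ is bi-Lipschitz on a small cube around $\mathbf t$. Within this cube, the preimage of a ball of radius $\epsilon$ has measure at most $C\epsilon^\ell$. Taking $\epsilon=cM^{-1/\ell}$ gives the lower bound $cM^{-2/\ell}$.

From now on let $\ell=\infty$, and fix $\ka_0<\ka_1/(2e)$.

\emph{Step 1: Choice of $\ka$.} Let $\Gamma(\ka,\tau)$ be the determinant of the matrix with entries $\langle\partial_{\tau_n}\Lambda,\partial_{\tau_{n'}}\Lambda\rangle$. Here the real inner product of $\ch$ is extended bilinearly, so $\Gamma$ is holomorphic in $\ka$. For real $\ka$ it is the product of the squared singular values of $A(\ka,\tau)$. By \eqref{eq:Cauchy} and Lemma~\ref{lem:zero}, for $\tau\in\cc_k$,
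\[
|\Gamma(\ka,\tau)|\le(Ck)^{2k},\qquad\Gamma(0,\tau)\ge e^{-Ck^2}.
\]
For $k\ge2$, apply Lemma~\ref{lem:Cartan} to $\Gamma(\cdot,\tau)/\Gamma(0,\tau)$ with $R=\ka_0$, $D=Ck^2$ and $\eta=e^{-\sqrt{\log k}}$. For each $\tau$, the inequality
\begin{equation}\label{eq:good}
\Gamma(\ka,\tau)\ge\exp\big(-C_1k^2\sqrt{\log k}\big)
\end{equation}
then holds for all $\ka\in(0,\ka_0)$ outside a set of measure at most $Ce^{-\sqrt{\log k}}$. The constant $C_1$ is independent of $k$ and $\tau$.

Call $\tau$ \emph{good} for $\ka$ if \eqref{eq:good} holds. By Fubini's theorem and Markov's inequality, the set of $\ka$ for which less than half of $\cc_k$ is good has measure at most $Ce^{-\sqrt{\log k}}$. These bounds are summable along $k_p=\lceil e^{\sqrt p}\rceil$, $p\ge1$. By the Borel--Cantelli lemma, for almost every $\ka$, at least half of $\cc_{k_p}$ is good for all large $p$. Fix such a $\ka$ and let $k$ run through this sequence. Note that $k_{p+1}/k_p\to1$.

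\emph{Step 2: A small ball estimate.} Put $\varsigma=\exp(-k(\log k)^{3/4})$. At a good point, \eqref{eq:Cauchy} and \eqref{eq:good} allow at most $Ck(\log k)^{-1/4}$ singular values below $\varsigma$. Hence there is an integer $k'=(1-o(1))k$ such that each good $\tau$ has a $k'$-dimensional subspace $E_\tau\subset\R^k$ with
\[
\|A(\ka,\tau)v\|\ge\varsigma|v|\qquad\text{for }v\in E_\tau.
\]

Divide $\cc_k$ into cubes of diameter at most $c\varsigma/k^2$, where $c$ is so small that $A$ varies by at most $\varsigma/2$ on each. The number of cubes needed is at most $(Ck^3/\varsigma)^k=e^{o(k^2\log k)}$. Consider one that contains a good point $\tau^*$. For $\tau,\tau'$ in this cube,
\[
\|\Lambda(\ka,\tau)-\Lambda(\ka,\tau')\|\ge\tfrac12\varsigma|\tau-\tau'|\qquad\text{if }\tau-\tau'\in E_{\tau^*}.
\]
Let $y\in\ch$ and $\epsilon>0$. The part of the cube where $\|\Lambda-y\|\le\epsilon$ meets each translate of $E_{\tau^*}$ in a set of diameter at most $4\epsilon/\varsigma$. Its projection on $E_{\tau^*}^\perp$ has diameter at most one. Its measure is therefore at most $(4\epsilon/\varsigma)^{k'}$. Summing over the cubes and taking $\epsilon=k^{-k/2}$, we get, uniformly in $y$,
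\begin{equation}\label{eq:ball}
\Leb\{\tau\in\cc_k\text{ good}:\|\Lambda(\ka,\tau)-y\|\le k^{-k/2}\}\le\exp\big(-(\tfrac12-o(1))k^2\log k\big).
\end{equation}

\emph{Step 3: Choice of $k$.} Fix $\eta\in(0,\frac12)$, and let $k$ be the least $k_p$ with $(\frac12-\eta)k^2\log k\ge\log M$. We have $\Leb(\cc_k)=(\Delta/4)^k=e^{-k\log k+O(k)}$. By \eqref{eq:ball}, for large $M$, at least a quarter of $\cc_k$ is mapped to distance greater than $k^{-k/2}$ from all of $y_1,\dots,y_M$. The integral in the statement is thus at least
\[
\tfrac14\Leb(\cc_k)\,k^{-k}\ge e^{-2k\log k-Ck}.
\]
Since $k_{p+1}/k_p\to1$, we have $\log M\sim(\frac12-\eta)k^2\log k$ and $\log\log M\sim2\log k$. Hence $2k\log k\sim\Psi(M)/\sqrt{1-2\eta}$. Letting $\eta\to0$ slowly as $M\to\infty$ proves the proposition.
\end{proof}

\subsection{The lower bound} A player's own state carries information about the past regimes, and the player can influence that state. The proof of our main result shows that this does not change the rate.

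\begin{theorem}\label{thm:lower}
Let $T>0$, and let the chain be arbitrary with $\ell\ge1$. There is $\ka_0>0$ such that the following holds for almost every $\ka\in(0,\ka_0)$, and for every such $\ka$ if $\ell<\infty$. The game \eqref{eq:costs} satisfies Hypothesis~\ref{hyp}, and there are $c,C>0$ and $N_0$ such that, for $N\ge N_0$ and $M\ge3$,
\[
\frac cN+e^{-(1+o(1))\Psi(M)}\le\ep(N,M)\le\frac CN+e^{-(1+o(1))\Psi(M)}.
\]
The terms $o(1)$ do not depend on $N$ and tend to zero as $M\to\infty$.
\end{theorem}

\begin{proof}
The upper bound follows from Lemma~\ref{lem:example} and Theorem~\ref{thm:upper}. The bound $\ep(N,M)\ge c/N$ is contained in Proposition~\ref{prop:coercive}. Since $\ep(N,M)$ is nonincreasing in $M$, it remains to prove that $\ep(N,M)\ge e^{-(1+o(1))\Psi(M)}$ for large $M$.

Take $\ka$ and $k=k(M)$ from Proposition~\ref{prop:quant}, and let $\al$ have memory $M$. By Proposition~\ref{prop:coercive}, some player $j$ satisfies $\E\,\mathsf e(I)\le C\Gap(\al)$, where
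\[
\mathsf e(\om)=\E\Big[\int_0^T|\al^j_t-a(X^j_t,\mu^\om_t,\om_t)|^2dt\,\Big|\,I=\om\Big].
\]
The probability that $I=\om^\tau$ with $\tau\in d\tau$ is at least $c^{k+1}d\tau$. Therefore
\begin{equation}\label{eq:rare}
\int_{\cc_k}\mathsf e(\om^\tau)\,d\tau\le C^{k+1}\Gap(\al).
\end{equation}

\emph{Step 1: The strategy approximates $\Lambda$.} Take $\phi$ and $\zeta$ from \eqref{eq:memory} with $s=2\theta$. After that time every $\om^\tau$ equals $i_k$. By \eqref{eq:a} and \eqref{eq:Lambda}, for $t\ge3\theta$,
\[
a(x,\mu_t^{\om^\tau},i_k)=a(x,\gamma_t,i_k)+\ka^2\Lambda(\ka,\tau)(t,x).
\]
For a continuous path $\xi$ and $z\le M$, let $\psi_z(t,\xi)$ be the projection onto $[-B,B]$ of
\[
\ka^{-2}\big[\phi(t,\xi_{[0,t]},z,i_k)-a(\xi_t,\gamma_t,i_k)\big],
\]
where the last argument of $\phi$ denotes the constant path. The functions $\psi_z$ do not depend on $\tau$. Put
\[
D_\tau(\xi)=\int_{3\theta}^T\big|\psi_{z}(t,\xi)-\Lambda(\ka,\tau)(t,\xi_t)\big|^2dt,\qquad\text{with }z=\zeta(\xi_{[0,2\theta]},\om^\tau_{[0,2\theta]}).
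\]
Then $0\le D_\tau\le C$. Let $\PP_\tau$ be the law of $X^j$ given $I=\om^\tau$. Since $|\Lambda|\le B$, the projection can only reduce the error. Thus $\int D_\tau\,d\PP_\tau\le\ka^{-4}\mathsf e(\om^\tau)$ for almost every $\tau$.

\emph{Step 2: Removing the information in the state.} Let $\bar\PP_\tau$ be the law of $\bar X^j$ given $I=\om^\tau$. Girsanov's theorem gives $\KL(\PP_\tau|\bar\PP_\tau)\le\frac14\mathsf e(\om^\tau)$. Applying $\bar p\le2p+2(\sqrt p-\sqrt{\bar p})^2$ to the densities of these two laws, we get
\[
\int D_\tau\,d\bar\PP_\tau\le2\int D_\tau\,d\PP_\tau+C\KL(\PP_\tau|\bar\PP_\tau)\le C\,\mathsf e(\om^\tau).
\]
Let $\PP^0$ be the law of the Ornstein--Uhlenbeck process started at zero, with expectation $\E^0$. The drifts under $\bar\PP_\tau$ and $\PP^0$ differ by the bounded function $\ka h$. The exponential martingale inequality therefore gives $\PP^0(d\bar\PP_\tau/d\PP^0<e^{-R})\le Ce^{-cR^2}$ for all $R>0$. Consequently,
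\begin{equation}\label{eq:transfer}
\E^0D_\tau\le Ce^R\,\mathsf e(\om^\tau)+Ce^{-cR^2}.
\end{equation}

\emph{Step 3: Reduction to $M$ points of $\ch$.} Under $\PP^0$, condition on $\xi_{[0,2\theta]}=\xi'$. For each $\tau$ this fixes the memory state $z$. Using Ornstein--Uhlenbeck bridges, define
\[
y_z^{\xi'}(t,x)=\E^0\big[\psi_z(t,\xi)\mid\xi_{[0,2\theta]}=\xi',\ \xi_t=x\big],\qquad z\le M.
\]
These $M$ elements of $\ch$ do not depend on $\tau$. If $|\xi'_{2\theta}|\le1$ and $t\ge3\theta$, the conditional density of $\xi_t$ is at least $c\,e^{-x^2/(1-e^{-2\theta})}$. For such $\xi'$, Jensen's inequality gives
\[
\E^0\big[D_\tau\mid\xi_{[0,2\theta]}=\xi'\big]\ge c\min_{z\le M}\|y^{\xi'}_z-\Lambda(\ka,\tau)\|_\ch^2.
\]
We integrate over $\tau\in\cc_k$, apply Proposition~\ref{prop:quant} for each $\xi'$, and then average over $\xi'$. Together with \eqref{eq:rare} and \eqref{eq:transfer}, this yields
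\[
e^{-(1+o(1))\Psi(M)}\le C^{k+1}e^R\Gap(\al)+Ce^{-cR^2}.
\]
Choose $R=\Psi(M)^{3/4}$. The last term is then negligible, and $k+R=o(\Psi(M))$. Hence $\Gap(\al)\ge e^{-(1+o(1))\Psi(M)}$.
\end{proof}

\begin{corollary}\label{cor}
In the games of Theorem~\ref{thm:lower}, fix $\chi\in(0,1)$, and let $M_N$ be the least $M$ with $\ep(N,M)\le N^{-\chi}$. Then, as $N\to\infty$,
\[
\log M_N\sim\frac{\chi\ell}2\log N\quad\text{if }\ell<\infty,\qquad\quad
\log M_N\sim\frac{\chi^2}8\,\frac{(\log N)^2}{\log\log N}\quad\text{if }\ell=\infty.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives $\Psi(M_N)\sim\chi\log N$. If $\ell=\infty$, this implies $\log\log M_N\sim2\log\log N$. Both formulas now follow from \eqref{eq:Psi}.
\end{proof}

\begin{remark}\label{rem:WC}
We compare the example with \cite{WC}. Condition (A4) there asks for $|\nabla_\al f|\le L'(1+|\al|)$ with $L'<\lambda$. Strong convexity forces $L'\ge2\lambda$, so we read (A4) without the restriction $L'<\lambda$. Halve the costs \eqref{eq:costs} and rescale the control so that the drift is $\al/2$. This only halves the Nash gap. For small $\ka$ the game then satisfies \cite[Hypothesis 4.3]{WC}, in its version for $\sigma$ independent of $\mu$. Indeed, in the notation of that paper, $K_h,K_\Psi,c_\theta,c_L$ can be taken to be $\frac12+O(\ka)$, while $c_\nu,c_\mu,c_\al$ are $O(\ka)$.

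In \cite[Theorem 4.10]{WC} the adjoint process is represented as $P_t=u(t,X_t,I_t)$. In our example this would give the profile $(\bar\al^j)_j$ memory one. Its gap is $O(1/N)$ by Proposition~\ref{prop:gap}, which contradicts Theorem~\ref{thm:lower}. So $u$ has to depend on $\mu_t$ as well, like the function $U$ in Lemma~\ref{lem:weak}. When $\ell=\infty$, Corollary~\ref{cor} shows that reaching the rate $N^{-1/4}$ of \cite[Theorem 5.3]{WC} takes $\log M_N\sim(\log N)^2/(128\log\log N)$.
\end{remark}

\section{Conclusion}

For convex regime switching games satisfying Hypothesis~\ref{hyp}, we determined the worst-case relation between the Nash gap, the number of players and the memory of the regime. The population contributes an error of order $1/N$. The memory contributes $e^{-(1+o(1))\Psi(M)}$, where $\Psi$ depends on the chain only through the largest number of switches it can make. Both terms are attained by arbitrarily small analytic perturbations of a scalar linear-quadratic game. When $\ell=\infty$ our proof excludes a null set of couplings, and we do not know whether this set is empty.

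\begin{thebibliography}{99}

\bibitem{ADSV}
F.~Aurzada, S.~Dereich, M.~Scheutzow, and C.~Vormoor.
\newblock High resolution quantization and entropy coding of jump processes.
\newblock {\em Journal of Complexity}, 25, 2009. arXiv:0712.0964.

\bibitem{CD}
R.~Carmona and F.~Delarue.
\newblock Probabilistic analysis of mean-field games.
\newblock {\em SIAM Journal on Control and Optimization}, 51(4), 2013.

\bibitem{CD2}
R.~Carmona and F.~Delarue.
\newblock {\em Probabilistic Theory of Mean Field Games with Applications II}.
\newblock Springer, 2018.

\bibitem{HIN}
K.~A. Hansen, R.~Ibsen-Jensen, and A.~Neyman.
\newblock Stochastic games with limited public memory.
\newblock arXiv:2505.02623, 2025.

\bibitem{Henry}
D.~Henry.
\newblock {\em Geometric Theory of Semilinear Parabolic Equations}.
\newblock Lecture Notes in Mathematics 840. Springer, 1981.

\bibitem{HMC}
M.~Huang, R.~P. Malham\'e, and P.~E. Caines.
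\newblock Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle.
\newblock {\em Communications in Information and Systems}, 6(3), 2006.

\bibitem{JLSY}
J.~Jian, P.~Lai, Q.~Song, and J.~Ye.
\newblock The convergence rate of the equilibrium measure for the hybrid LQG mean field game.
\newblock arXiv:2106.04762, 2021.

\bibitem{KLY}
V.~N. Kolokoltsov, J.~Li, and W.~Yang.
\newblock Mean field games and nonlinear Markov processes.
\newblock arXiv:1112.3744, 2011.

\bibitem{LL}
J.-M. Lasry and P.-L. Lions.
\newblock Mean field games.
\newblock {\em Japanese Journal of Mathematics}, 2(1), 2007.

\bibitem{Levin}
B.~Ja. Levin.
\newblock {\em Distribution of Zeros of Entire Functions}.
\newblock American Mathematical Society, revised edition, 1980.

\bibitem{LS}
R.~S. Liptser and A.~N. Shiryaev.
\newblock {\em Statistics of Random Processes I}.
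\newblock Springer, second edition, 2001.

\bibitem{NS}
B.~A. Neumann and F.~T. Seifried.
\newblock Finite state mean field games with common shocks.
\newblock arXiv:2404.08316, 2024.

\bibitem{FYW}
F.-Y. Wang.
\newblock Integration by parts formula and shift Harnack inequality for stochastic equations.
\newblock {\em The Annals of Probability}, 42(3), 2014.

\bibitem{WC}
M.~Wang and P.~Chakraborty.
\newblock $N$-player stochastic differential games with regime switching and mean field convergence.
\newblock arXiv:2502.18333, version of February 2025.

\end{thebibliography}

\end{document}
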